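\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\Av}{\mathsf A}
\newcommand{\HR}{H\"usler--Reiss}
\newcommand{\BR}{Brown--Resnick}
\newcommand{\WM}{Whittle--Mat\'ern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title[Long-range dependence in extremal graphical models]{Long-range dependence in symmetric nearest-neighbor extremal graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Extremal graphical models on lattices are attractive for spatial extremes because their conditional distributions are local. In the \HR{} class, however, the nearest-neighbor model leaves almost no freedom at long distances. We show that this rigidity does not come from Gaussianity. We consider max-stable fields on $\Z^d$ whose exponent measure has no mass on subfaces, is invariant under the lattice symmetries, and is Markov across axis and diagonal hyperplanes. We assume that its conditional densities come from an edge potential of at least quadratic growth, not necessarily convex, or that its increments satisfy a moment condition. Then the extremal correlation is bounded below by a negative power of the distance if $d=2$, and by a positive constant if $d\geq3$. This holds however weak the dependence between neighbors is. In particular, no such model is ergodic in dimension three or higher. For planar models whose potential also has a second derivative bounded above, the extremal correlation lies between two power laws. The main tool is a new entropy inequality for symmetric Markov measures, finite or infinite.
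\end{abstract}

\maketitle

\section{Introduction}

A model for spatial extremes has to describe how dependence fades with distance, and it has to remain usable at many thousands of locations. Bolin et al.\ (2025) ask for three properties: the extremal correlation $\chi(h)$ should vanish at large lags $h$, its local and global behavior should be flexible, and inference should be efficient. They obtain these from \BR{} processes built on intrinsic \WM{} fields, whose discretizations lead to sparse extremal graphical models in the sense of Engelke and Hitz (2020).

The sparsest model of this kind is built on the intrinsic conditional autoregression (iCAR; Besag, 1974; Besag and Mondal, 2005), whose graph is the nearest-neighbor lattice. Its extremal correlation decays like a power of the distance in the plane, and does not tend to zero in three dimensions. Faster decay is obtained in Bolin et al.\ (2025) through larger neighborhoods or sums of latent fields.

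Is this rigidity caused by the Gaussian construction or by the graph? Extremal conditional independence is a nonparametric notion, so the nearest-neighbor graph leaves an entire function on the edges free to choose. There are reasons to expect that some choice gives short-range dependence. On a line or a tree, the tail of a Markov model is typically a random walk with negative drift (Smith, 1992; Segers, 2020), and $\chi$ decays exponentially. Ordinary Markov random fields with weak interactions also have exponentially decaying correlations, in every dimension.

In this paper we show that, for symmetric models, the cause is the graph. Suppose that an exponent measure on $\R^{\Z^d}$ has the symmetries of the lattice and is Markov across axis and diagonal hyperplanes. Under either of two tail conditions on the increments between neighbors, we prove that
\begin{equation}\label{eq:main}
\chi(h)\geq
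\begin{cases}
\frac12(2+|h|)^{-C}, & d=2,\\[2pt]
\frac12e^{-C}, & d\geq3,
\end{cases}
\qquad h\in\Z^d,
\end{equation}
for a finite constant $C$. The first condition allows any even, locally bounded edge potential of at least quadratic growth. The second is a moment condition, which requires no densities and allows latent variables. Neither involves convexity or a small parameter. The iCAR model shows that the form of both bounds is optimal.

Our models are infinite-measure relatives of the gradient models of statistical mechanics, for which Brascamp et al.\ (1975) conjectured that fluctuations are of Gaussian order for very general potentials. See Sellke (2024) and Buchholz et al.\ (2026) for progress without convexity. Reflection positivity is a classical tool for such questions (Fr\"ohlich et al., 1976, 1978). Axis and diagonal reflections have been used together to study two-point functions by Aizenman and Duminil-Copin (2021), and recently to obtain rotational invariance (Qiu, 2026). Second-moment bounds for stationary fields do not give \eqref{eq:main}, however. The field seen from an extreme value is not stationary, and it could conceivably fall away from its peak like a cone. The difficulty is to exclude this for arbitrarily steep slopes.

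We do so with an entropy argument. The mean drop of the field between $0$ and $h$ is a Kullback--Leibler divergence, which bounds the total failure of reflection symmetry over the hyperplanes in between. Reflection in axis hyperplanes shows that a mean slope must be accompanied by fluctuations that are coherent along whole hyperplanes. Reflection in diagonal hyperplanes shows that such fluctuations cost far more entropy than the slope provides. The first step is in the spirit of the bounds on speed by entropy of Varopoulos (1985). The second adapts the resolvent method of Kipnis and Varadhan (1986).

Section~\ref{sec:models} defines the models. Section~\ref{sec:range} states the results, including a consequence for ordinary Markov random fields, and examines the assumptions. Section~\ref{sec:discussion} lists what remains open. The proofs are in four appendices.

\section{Extremal graphical models on the lattice}\label{sec:models}

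We first recall exponent measures, and then state the symmetry, Markov and tail assumptions. Throughout, $d\geq2$, an edge is a pair of nearest neighbors in $\Z^d$, and $\nabla_ey$ is the increment of $y$ along the edge $e$.

\subsection{Background}

A stationary max-stable field with standard Gumbel margins is the pointwise maximum of a Poisson process, whose intensity $\Lambda$ is called the exponent measure. As in Engelke and Hitz (2020), we assume that there is no mass on subfaces, so that $\Lambda$ is a measure on $\R^{\Z^d}$. It is translation invariant, and it is the distribution of
\begin{equation}\label{eq:rep}
y_x=t+W_x,\qquad x\in\Z^d,
\end{equation}
when $t$ has the infinite distribution $e^{-t}{\rm d}t$ and $W$ is an independent random field with $W_0=0$. We call $W$ the tail field. It is the profile of an event that is extreme at the origin.

The extremal correlation is $\chi(h)=\Lambda(y_0>0,\,y_h>0)$. The max-stable field is ergodic if and only if the averages of $\chi$ over large centered cubes tend to zero; see Dombry and Kabluchko (2017, Theorem 1). For a \BR{} process with variogram $\gamma$ (Kabluchko et al., 2009), the field $W$ is Gaussian with mean $-\gamma/2$, and $\chi=2-2\Phi(\sqrt\gamma/2)$, where $\Phi$ is the standard normal distribution function.

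\subsection{Symmetry and the Markov property}

A \emph{mirror} is a set $\{x\in\Z^d:v\cdot x=j\}$ with $j\in\Z$, where $v=e_i$ or $v=e_i\pm e_k$ for some $i\neq k$. Reflection in a mirror preserves the lattice, and no edge joins its two open sides.

Let $S$ be a Polish space and let $\mu$ be a measure on configurations $\sigma\in S^{\Z^d}$ with $\sigma$-finite one-site marginals. Conditional distributions under $\mu$, given any nonempty set of sites, are well defined. To compute them, reweight $\mu$ to a probability measure by a positive function of one of these sites. The result does not depend on the weight.

\begin{definition}\label{def:markov}
The measure $\mu$ is a symmetric Markov measure if
\begin{itemize}
\item[(S)] it is invariant under translations and under reflections in all mirrors;
\item[(M)] given the values on any mirror, the values on its two sides are independent.
\end{itemize}
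An exponent measure with these properties is a symmetric extremal graphical model. It is such a model with latent variables if it is the image of a symmetric Markov measure under a map $y_x=\pi(\sigma_x)$, with $\pi:S\to\R$ measurable.
\end{definition}

Condition (M) is part of the global Markov property for the nearest-neighbor graph. We have written it in the kernel form of Engelke et al.\ (2022, Theorem 4.4).

\subsection{Tail conditions}

Our results need one of the following two conditions. The first concerns the local specification of a measure on $\R^{\Z^d}$.
\begin{itemize}
\item[(G)] For every finite $D\subset\Z^d$, the conditional density of $y_D$ given the other sites is proportional to
\[
\exp\Big\{-\sum_{e\cap D\neq\emptyset}V(\nabla_ey)-\vartheta\sum_{x\in D}y_x\Big\}.
\]
Here $\vartheta\in\R$, and $V$ is even, measurable and locally bounded, with $\liminf_{t\to\infty}V(t)/t^2>0$.
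\end{itemize}
The potential $V$ may have any number of wells. The second condition concerns a real random field $W$.
\begin{itemize}
\item[(T)] There is $A<\infty$ such that, for every finite set $\cE$ of edges,
\[
\E\Big(\sum_{e\in\cE}\{(\nabla_eW)^2-A\}\Big)_+\leq A.
\]
\end{itemize}
Condition (T) holds if the increments are bounded. For a tail field, boundedness depends only on the bivariate distributions of neighbors. Since $(s-a)_+\leq s^2/(4a)$ for $a>0$, condition (T) also holds if the increments have bounded second moments and $\sum_{e\in\cE}(\nabla_eW)^2$ has variance $O(|\cE|)$.

\begin{example}\label{ex:icar}
Let $\mathcal R(h)$ be the effective resistance between $0$ and $h$ in $\Z^d$. It equals $\pi^{-1}\log|h|+O(1)$ for $d=2$ and is bounded for $d\geq3$ (Lawler and Limic, 2010, Chapter 4). The iCAR variogram is $\tau^{-2}\mathcal R$. The corresponding \BR{} process satisfies (S), (T), and (G) with $V(t)=\tau^2t^2/2$ and $\vartheta=0$. It satisfies (M) because a function of finite Dirichlet energy that vanishes on a mirror splits orthogonally into its two sides. Adding an independent Gaussian nugget gives a model with latent variables that satisfies (T).
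\end{example}

\section{The range of extremal dependence}\label{sec:range}

\subsection{Lower bounds}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\Lambda$ be a symmetric extremal graphical model on $\Z^d$, $d\geq2$. Suppose that $\Lambda$ satisfies (G), or that its tail field satisfies (T). In the second case, latent variables are allowed. Then \eqref{eq:main} holds, with $C$ depending only on $(d,V,\vartheta)$ or on $(d,A)$, respectively. In particular, if $d\geq3$, the max-stable field is not ergodic.
\end{theorem}

We deduce it from an inequality that makes no reference to max-stability. Let $\mu$ be a symmetric Markov measure, and let $\phi_x=f(\sigma_x)$ for a measurable $f:S\to\R$ with $\int e^{\phi_0}{\rm d}\mu=1$. The probability measure $P_x=e^{\phi_x}\mu$ describes the field with extra weight on large values of $\phi_x$. Let
\[
K(h)=\int(\phi_0-\phi_h)\,{\rm d}P_0
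\]
be the Kullback--Leibler divergence of $P_0$ from $P_h$.

\begin{theorem}\label{thm:entropy}
In this setting, with $d\geq2$, suppose that either
\begin{itemize}
\item[(a)] $S=\R$, the measure $\mu$ satisfies (G), and $f$ is $2$-Lipschitz; or
\item[(b)] the field $\phi$ satisfies (T) under $P_0$.
\end{itemize}
Then $K(h)\leq C\log(2+|h|)$ if $d=2$, and $K(h)\leq C$ if $d\geq3$. The constant depends only on $(d,V,\vartheta)$ in case (a), and only on $(d,A)$ in case (b).
\end{theorem}

The proof is given in Appendices~\ref{app:layers}--\ref{app:energy}. To obtain Theorem~\ref{thm:main}, let $\mu$ be $\Lambda$ or its latent version, and take $\phi_x=2\min(y_x,0)-\log2$. By \eqref{eq:rep}, this is correctly normalized, and $y-y_0$ has the law of $W$ under $P_0$. Since $|\nabla_e\phi|\leq2|\nabla_ey|$, one of (a) and (b) holds. Moreover, $\Lambda\{\min(y_0,y_h)>t\}=\chi(h)e^{-t}$, so that
\begin{equation}\label{eq:BH}
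\chi(h)=\int\min(e^{\phi_0},e^{\phi_h})\,{\rm d}\mu\geq\tfrac12e^{-K(h)}.
\end{equation}
The last step is the inequality of Bretagnolle and Huber (1979), valid for any two probability densities. This proves \eqref{eq:main}.

\subsection{Power laws in the plane}

For smooth potentials, a classical shift argument (Pfister, 1981) gives a bound in the other direction.

\begin{proposition}\label{prop:upper}
Suppose that the exponent measure $\Lambda$ satisfies (G), and that for some $L>0$ we have $V(t+s)+V(t-s)-2V(t)\leq Ls^2$ for all $s,t$. Then $\chi(h)\leq\exp\{-\mathcal R(h)/(8L)\}$. If, in addition, $d=2$ and (S) and (M) hold, then for some $C<\infty$,
\[
C^{-1}|h|^{-C}\leq\chi(h)\leq C|h|^{-1/(8\pi L)},\qquad h\neq0.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:rest}. These bounds can be compared with the \WM{} \BR{} family. Its variogram grows like $\log|h|$ when $\beta=d/2$, and like $|h|^{2\beta-d}$ when $d/2<\beta<d/2+1$ (Bolin et al., 2025, Section 2.3). In the plane, power-law decay of $\chi$ thus corresponds to $\beta=1$, the value preferred by the sea surface temperature data in that paper. All planar models in the second part of Proposition~\ref{prop:upper} behave in this way.

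On the other hand, no model covered by Theorem~\ref{thm:main} reproduces the extremal correlation for $\beta>1$ in the plane, a range that includes the usual fractional variograms. The same is true for $\beta\geq d/2$ when $d\geq3$. Nor are these extremal correlations pointwise limits of those of such models satisfying (T) with a common $A$.

\subsection{Ordinary Markov random fields}

Theorem~\ref{thm:entropy} also applies to probability measures, and hence at finite thresholds.

\begin{proposition}\label{prop:mrf}
Let $X$ be a random field on $\Z^d$, $d\geq2$, with unit exponential margins, whose law satisfies (S) and (M). Suppose that its increments along edges are bounded by a constant. Then $\limsup_{t\to\infty}\Pr(X_h>t\mid X_0>t)$ satisfies the lower bounds in \eqref{eq:main}. If $d\geq3$, then $X$ is not ergodic.
\end{proposition}

The proof is given in Appendix~\ref{app:rest}. On the line, a reflected random walk with bounded steps and negative drift is ergodic and has exponential tails. In three dimensions, ergodicity, exponential margins and bounded increments are incompatible under (S) and (M).

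\subsection{The role of the assumptions}

Neither (S) nor (M) can be dropped.

\begin{example}
Fix $a>0$. Let $W^1,\dots,W^d$ be independent two-sided random walks whose steps away from $0$ equal $a$ with probability $(1+e^a)^{-1}$, and $-a$ otherwise. Each is the tail field of a stationary, reversible exponent measure on $\Z$. The tail field $W_x=\sum_iW^i_{x_i}$ gives a model that satisfies (S) and (T) and is Markov across axis mirrors. Yet
\[
\chi(h)\leq\E e^{W_h/2}=\{\cosh(a/2)\}^{-|h|_1}.
\]
Thus the diagonal mirrors are needed. The tail field $W_x=W^1_{x_1}$ gives a stationary model that satisfies (M) and (T) but not (S). Its extremal correlation decays exponentially along the first axis.
\end{example}

\begin{example}
The \BR{} process with variogram $\mathcal R(h)+|h|^2$ satisfies (S). It also satisfies (G), with $\vartheta\neq0$, because linear functions are harmonic and $|x|^2$ has constant Laplacian. Its extremal correlation decays faster than exponentially. Hence (M) cannot be replaced by the Markov property for finite sets.
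\end{example}

\section{Discussion}\label{sec:discussion}

\noindent\textbf{Summary.} Under (G) or (T), a symmetric extremal graphical model on the nearest-neighbor lattice cannot have short-range dependence once $d\geq2$. Changing the edge distribution, weakening the dependence, or adding latent variables within (T) does not help. In the plane, decay faster than every power is impossible. In higher dimensions, even the requirement $\chi(h)\to0$ cannot be met. A modeler who needs these features must leave the class, for instance by enlarging the neighborhood.

\vspace{5pt}

\noindent\textbf{Limitations.} Our results constrain the models that exist. We do not construct a model satisfying (M) for each potential $V$. The constants are not sharp, so the decay exponent in the plane is not identified. Potentials of subquadratic growth are covered only when (T) can be verified.

\vspace{5pt}

\noindent\textbf{Avenues for spatial extremes.} The equilateral triangular lattice has three families of mirrors and is a natural next case, in view of finite element discretizations. Irregular meshes have no reflection symmetry and would need a different argument. It would also be useful to know whether the tail conditions can be removed altogether.

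\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aizenman, M. and H. Duminil-Copin (2021). Marginal triviality of the scaling limits of critical 4D Ising and $\phi^4_4$ models. \emph{Ann. Math.} 194, 163--235.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. R. Stat. Soc. B} 36, 192--236.

Besag, J. and D. Mondal (2005). First-order intrinsic autoregressions and the de Wijs process. \emph{Biometrika} 92, 909--920.

Bolin, D., P. Braunsteins, S. Engelke, and R. Huser (2025). Intrinsic Whittle--Mat\'ern fields and sparse spatial extremes. arXiv:2512.23395.

Brascamp, H. J., E. H. Lieb, and J. L. Lebowitz (1975). The statistical mechanics of anharmonic lattices. \emph{Bull. Int. Stat. Inst.} 46, 393--404.

Bretagnolle, J. and C. Huber (1979). Estimation des densit\'es: risque minimax. \emph{Z. Wahrsch. Verw. Gebiete} 47, 119--137.

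Buchholz, S., C. Cotar, and F. Schweiger (2026). Gradient Gibbs measures with non-convex potentials and the universality class of the Gaussian free field. arXiv:2608.14526.

Dombry, C. and Z. Kabluchko (2017). Ergodic decompositions of stationary max-stable processes in terms of their spectral functions. \emph{Stochastic Process. Appl.} 127, 1763--1784.

Engelke, S. and A. S. Hitz (2020). Graphical models for extremes. \emph{J. R. Stat. Soc. B} 82, 871--932.

Engelke, S., J. Ivanovs, and K. Strokorb (2022). Graphical models for infinite measures with applications to extremes. arXiv:2211.15769.

Fr\"ohlich, J., R. Israel, E. H. Lieb, and B. Simon (1978). Phase transitions and reflection positivity I. \emph{Comm. Math. Phys.} 62, 1--34.

Fr\"ohlich, J., B. Simon, and T. Spencer (1976). Infrared bounds, phase transitions and continuous symmetry breaking. \emph{Comm. Math. Phys.} 50, 79--95.

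Kabluchko, Z., M. Schlather, and L. de Haan (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37, 2042--2065.

Kipnis, C. and S. R. S. Varadhan (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1--19.

Lawler, G. F. and V. Limic (2010). \emph{Random Walk: A Modern Introduction}. Cambridge University Press.

Mi{\l}o\'s, P. and R. Peled (2015). Delocalization of two-dimensional random surfaces with hard-core constraints. \emph{Comm. Math. Phys.} 340, 1--46.

Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. \emph{Comm. Math. Phys.} 79, 181--188.

Qiu, Z. (2026). Universal rotational invariance of two-point functions in cubic lattice models: Ising, Potts and $O(N)$. arXiv:2611.35889.

Segers, J. (2020). One- versus multi-component regular variation and extremes of Markov trees. \emph{Adv. Appl. Probab.} 52, 855--878.

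Sellke, M. (2024). Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality. arXiv:2402.18737.

Smith, R. L. (1992). The extremal index for a Markov chain. \emph{J. Appl. Probab.} 29, 37--45.

Varopoulos, N. Th. (1985). Long range estimates for Markov chains. \emph{Bull. Sci. Math.} 109, 225--252.

\endgroup

\appendix

\section{Entropy along layers}\label{app:layers}

In Appendices~\ref{app:layers}--\ref{app:energy} we work in the setting of Theorem~\ref{thm:entropy}. We write $P=P_0$, with expectation $\E$ and $L^2$ norm $\|\cdot\|$. Integrals and conditional expectations under $\mu$ are written $\mu(\cdot)$ and $\mu(\cdot\mid\cdot)$. The measures $P$ and $\mu$ have the same null sets.

Let $\cN=\{e_i\}\cup\{e_i+e_k:i<k\}$ and fix $v\in\cN$. \emph{Layer} $j$ is the mirror $\{v\cdot x=j\}$, and $\cF_j$ is the $\sigma$-field of its values. \emph{Slab} $j$ is the union of layers $j-1$ and $j$. Put
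\[
\Psi_j=\mu(e^{\phi_0}\mid\cF_j)\quad(j\geq0),\qquad
k_j=k^v_j=\E\log(\Psi_{j-1}/\Psi_j)\quad(j\geq1).
\]
Then $\Psi_j>0$, $\mu(\Psi_j)=1$ and $\Psi_0=e^{\phi_0}$. For $j\geq0$ the origin lies on or below layer $j$, so (M) has three consequences.
\begin{itemize}
\item On the $\sigma$-field of the layers $j,j+1,\dots$, the density of $P$ relative to $\mu$ is $\Psi_j$.
\item Under $P$, the two sides of layer $j$ are conditionally independent given $\cF_j$.
\item The conditional law of the upper side given $\cF_j$ is the same under $P$ and $\mu$.
\end{itemize}
The numbers $k_j$ measure how far $P$ is from being reflection symmetric.

\begin{lemma}\label{lem:layers}
Let $0\leq i<j$, let $\theta$ be the reflection in layer $j$, and put $R=\Psi_i/\Psi_j$ and $k=k_{i+1}+\dots+k_j$.
\begin{itemize}
\item[(i)] If $F\geq0$ depends only on layers $i,\dots,j$, then $\E(F/R)=\E(F\circ\theta)$.
\item[(ii)] We have $\|1-R^{-1/2}\|^2\leq k$, and $P(R>e^N)\leq2k/N$ for $N\geq2$.
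\item[(iii)] We have $k_j\geq0$, and $k_1+\dots+k_j\leq K(x)$ for every $x$ in layer $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\theta$ preserves $\mu$ and $\Psi_j$,
\[
\E(F/R)=\mu(\Psi_jF)=\mu(\Psi_j\,F\circ\theta)=\E(F\circ\theta).
\]
In particular $\E R^{-1}=1$. Hence $\log R$ has an integrable negative part, and $k=\E\log R\geq0$. The first bound in (ii) follows from $R^{-1/2}\geq1-\frac12\log R$. The second is Markov's inequality for the nonnegative variable $\log R+R^{-1}-1$, which has mean $k$. Finally,
\[
K(x)=k_1+\dots+k_j+\E\log(\Psi_j/e^{\phi_x}).
\]
The last term is the divergence of $P$ from $P_x$ on $\cF_j$, so it is nonnegative.
\end{proof}

The tail conditions enter only through the next estimate.

\begin{proposition}\label{prop:energy}
There is a constant $A_0$, with the same dependence as $C$ in Theorem~\ref{thm:entropy}, such that $\E|\phi_0-\phi_x|\leq A_0|x|_1$ for all $x$, and
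\begin{equation}\label{eq:energy}
\E\Big(\sum_{e\in\cE}\{(\nabla_e\phi)^2-A_0\}\Big)_+\leq A_0(1+k^v_j)
\end{equation}
for all $v\in\cN$, all $j\geq1$, and all finite sets $\cE$ of edges contained in slab $j$.
\end{proposition}

In case (b) this is immediate from (T). Case (a) is proved in Appendix~\ref{app:energy}. We use \eqref{eq:energy} in a weighted form. If $c_e\geq0$ are summable weights on the edges of slab $j$, and $H$ is any event, then
\begin{equation}\label{eq:weighted}
\E\Big\{1_H\sum_ec_e(\nabla_e\phi)^2\Big\}\leq A_0P(H)\sum_ec_e+A_0(1+k^v_j)\max_ec_e.
\end{equation}
To see this, apply \eqref{eq:energy} to $\{e:c_e>t\}$ and integrate over $0<t<\max_ec_e$.

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:proof}

We bound the mean slope of $\phi$ at each dyadic scale by a small multiple of the entropy at that scale, plus an error, and then sum over scales. Constants $C$ depend only on $d$ and $A_0$. Constants $C_d$ depend only on $d$, and constants $C_\varepsilon$ depend on $d$, $A_0$ and $\varepsilon$.

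\subsection{Weights and averages}

Fix powers of two $4\leq\rho\leq r$ and a lattice point $z\in[0,r]^d$. Define
\[
w(x)=\prod_{i=1}^d\omega(x_i-z_i),\qquad\omega(t)=\rho^{-3}t_+^2e^{-t/\rho},
\]
and write $\langle F\rangle=\sum_xw(x)\E F(x)$ for a random field $F$. The support of $w$ lies in the positive orthant. If $y$ has nonnegative coordinates, then
\begin{equation}\label{eq:shift}
w(x-y)\leq e^{|y|_1/\rho}w(x).
\end{equation}
Thus a forward shift by $O(\rho)$ increases $\langle F\rangle$, for $F\geq0$, by at most a constant factor. Put
\[
\bar k(x)=\sum_{v\in\cN}\sum_{m=1}^4k^v_{v\cdot x+m},\qquad\kappa=\langle\bar k\rangle,\qquad
B=\sum_{v\in\cN}\sum_{j\geq1}k^v_je^{-j/(4r)},\qquad\eta=1+\frac B\rho.
\]
These are finite by Lemma~\ref{lem:layers}(iii) and Proposition~\ref{prop:energy}. By \eqref{eq:energy}, for $x$ with nonnegative coordinates and any $i$,
\begin{equation}\label{eq:edge}
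\E(\nabla_e\phi)^2\leq C\{1+\bar k(x)\}\quad\text{if }e\subset\{y:x_i\leq y_i\leq x_i+4\}.
\end{equation}

With $s=j-v\cdot z$, direct calculation gives
\begin{gather*}
\sum_{v\cdot x=j}w(x)\leq C_d\rho^{-1}(s_+/\rho)^2e^{-s/(2\rho)},\qquad
\max_{v\cdot x=j}w(x)\leq C_d\rho^{-d}e^{-s/(2\rho)}1_{\{s>0\}},\\
\widetilde w(x):=w(x)+\rho^2\sum_i\frac{\{w(x-e_i)-w(x)\}^2}{w(x)}\leq C_d\rho^{-d}e^{-|x-z|_1/(2\rho)}.
\end{gather*}
Here $\widetilde w$ is defined on the support of $w$ and is zero elsewhere. For $s>0$ we have $e^{-s/(4\rho)}\leq2e^{-j/(4r)}$, and the sum of $(s/\rho)^2e^{-s/(4\rho)}$ over dyadic $\rho$ is bounded. Consequently,
\begin{gather}
\sum_{\rho\leq r}\rho\kappa\leq C_dB,\label{eq:overlap}\\
\sum_x\widetilde w(x)\{1+\bar k(x)\}\leq C\eta,\qquad
\sum_{j\geq0}(1+k^v_{j+1}+k^v_{j+2})\max_{v\cdot x=j}w(x)\leq C\eta\rho^{1-d}.\label{eq:errors}
\end{gather}
The sum in \eqref{eq:overlap} is over dyadic $\rho\geq4$, with $z$ fixed.

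Let $T_yF(x)=F(x+y)$, and define the commuting operators
\[
\nabla_i=T_{e_i}-1,\qquad D_i=T_{2e_i}-1,\qquad\Av_i=\frac1\rho\sum_{m=0}^{\rho-1}T_{me_i},\qquad\Av_J=\prod_{i\in J}\Av_i.
\]
For $i\notin J$, let $Y_{i,J}=D_i\Av_J\phi$ and $a_{i,J}=\langle Y_{i,J}^2\rangle$. Thus $Y_{i,J}$ is an increment in direction $i$, averaged over the directions in $J$. By \eqref{eq:edge} and \eqref{eq:errors}, $a_{i,\emptyset}\leq C\eta$. Finally, put $q=\min(d-1,2)$.

\subsection{Axis mirrors}

The first lemma bounds the mean of $Y_{i,J}$ through its second moment, and the second moment through differences of $Y_{i,J}$.

\begin{lemma}\label{lem:axis}
For $i\notin J$ and $N\geq2$,
\begin{gather}
\big\langle|(T_{4e_i}-1)\Av_JK|\big\rangle\leq C(\kappa\,a_{i,J})^{1/2},\label{eq:slope}\\
a_{i,J}\leq e^N\big\langle(D_iY_{i,J})^2\big\rangle+C\kappa/N+C\eta\rho^{-|J|}.\label{eq:back}
\end{gather}
\end{lemma}

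\begin{proof}
Fix $x$ with $w(x)>0$. Take $v=e_i$, $j=x_i+2$ and $R=\Psi_{j-2}/\Psi_j$, so that $\E\log R\leq\bar k(x)$. Let $F=-Y_{i,J}(x)$. Its reflection in layer $j$ is $F'=Y_{i,J}(x+2e_i)$. By Lemma~\ref{lem:layers},
\begin{align*}
|\E F'-\E F|=|\E F(R^{-1}-1)|&\leq\|R^{-1/2}-1\|\,\|F(R^{-1/2}+1)\|\\
&\leq\bar k(x)^{1/2}(\|F'\|+\|F\|).
\end{align*}
The left-hand side is $|(T_{4e_i}-1)\Av_JK(x)|$. Summing against $w$, and using \eqref{eq:shift} and the Cauchy--Schwarz inequality, gives \eqref{eq:slope}.

Next, let $\nu=P(F\in\cdot\,,R\leq e^N\mid\cF_j)$, and let $p$ be its total mass. Given $\cF_j$, the variables $F$ and $F'$ are independent. The conditional law of $F$ dominates $\nu$. By Lemma~\ref{lem:layers}(i), that of $F'$ dominates $e^{-N}\nu$. Hence
\[
\E\{(F+F')^2\mid\cF_j\}\geq e^{-N}\iint(s+t)^2\nu({\rm d}s)\nu({\rm d}t)\geq2pe^{-N}\int s^2\nu({\rm d}s).
\]
With $H=\{R>e^N\}\cup\{p<1/2\}$, it follows that $\E F^21_{H^c}\leq e^N\E(F+F')^2$.

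We have $P(H)\leq3P(R>e^N)\leq6\bar k(x)/N$. Also, $F^2$ is at most $2\rho^{-|J|}$ times the sum of $(\nabla_e\phi)^2$ over $2\rho^{|J|}$ edges in slabs $j-1$ and $j$. So \eqref{eq:weighted} gives
\[
\E F^21_H\leq C\bar k(x)/N+C\rho^{-|J|}\{1+\bar k(x)\}.
\]
Since $F+F'=D_iY_{i,J}(x)$, summing against $w$ proves \eqref{eq:back}.
\end{proof}

\subsection{Diagonal mirrors}

The second lemma shows that averaging in a further direction gains a factor $\rho^{-1}$, up to an arbitrarily small multiple of the entropy and a lower-order error.

\begin{lemma}\label{lem:diag}
Let $i\notin J$, $k\in J$ and $J'=J\setminus\{k\}$. For $N\geq2$,
\[
\big\langle(D_iY_{i,J})^2\big\rangle\leq C\big\{e^N\rho^{-1}(a_{i,J'}+a_{k,J'})+\kappa/N+\eta\rho^{-q}\big\}.
\]
\end{lemma}

\begin{proof}
We take $i=1$, $k=2$ and $v=e_1+e_2$. Put $\psi=\Av_{J'}\phi$ and
\[
g(x)=\psi(x+2e_1)-\psi(x+2e_2)=Y_{1,J'}(x)-Y_{2,J'}(x).
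\]
Then $g(x)$ depends only on layer $\ell(x)=v\cdot x+2$, and $\langle g^2\rangle\leq2(a_{1,J'}+a_{2,J'})$. Since $D_1\psi=g+D_2\psi$,
\[
D_1Y_{1,J}=(1+T_{e_1})\Av_2\nabla_1g+\rho^{-1}(T_{\rho e_2}-1)(1+T_{e_2})D_1\psi.
\]
The weighted second moment of the last term is at most $C\eta\rho^{-2}$, by \eqref{eq:edge} and \eqref{eq:errors}. It therefore suffices to bound $\langle(\Av_2\nabla_1g)^2\rangle$.

\vspace{4pt}
\noindent\emph{Step 1: a resolvent.} With $\lambda=e^{-1/\rho}$, define
\[
U(x)=\sum_{m\geq0}\lambda^m\mu\{\nabla_1g(x+me_2)\mid\cF_{\ell(x)}\}.
\]
For $x$ with nonnegative coordinates, these are also conditional expectations under $P$ given all layers up to $\ell(x)$. By \eqref{eq:edge}, the series converges absolutely in $L^2(P)$ and $\langle U^2\rangle<\infty$. The variable
\begin{equation}\label{eq:mart}
\Delta(x)=\nabla_1g(x)+\lambda U(x+e_2)-U(x)
\end{equation}
depends on layers $\ell(x)$ and $\ell(x)+1$. Its conditional mean, given the layers up to $\ell(x)$, is zero.

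Because $\mu$ is translation invariant, $U(x)$ is one fixed function of the values on layer $\ell(x)$, recentered at $x$. The reflection in layer $\ell(x)$ acts on layer $\ell(x)-1$ as the translation by $v$. It therefore fixes $U(x)$ and takes $U(x-e_1)$ to $U(x-e_1+v)=U(x+e_2)$. With $R(x)=\Psi_{\ell(x)-1}/\Psi_{\ell(x)}$, Lemma~\ref{lem:layers}(i) gives the key identity
\begin{equation}\label{eq:key}
\E\big[\{U(x-e_1)-U(x)\}^2/R(x)\big]=\E\{\nabla_2U(x)\}^2.
\end{equation}

\vspace{4pt}
\noindent\emph{Step 2: the energy of $U$.} Let $I=\langle(\nabla_2U)^2\rangle+\rho^{-1}\langle U^2\rangle$. Since $\E U(x)\Delta(x)=0$,
\[
\langle U\nabla_1g\rangle=\frac\lambda2\langle(\nabla_2U)^2\rangle+\Big(1-\frac\lambda2\Big)\langle U^2\rangle-\frac\lambda2\langle T_{e_2}U^2\rangle\geq\frac I4.
\]
Here we used $\lambda\langle T_{e_2}U^2\rangle\leq\langle U^2\rangle$, $\lambda\geq1/2$ and $1-\lambda\geq1/(2\rho)$. Summation by parts shows that the left-hand side equals
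\[
\sum_xw(x-e_1)\E\big[\{U(x-e_1)-U(x)\}g(x)\big]+\sum_x\{w(x-e_1)-w(x)\}\E\{U(x)g(x)\}.
\]
We apply the Cauchy--Schwarz inequality to three parts.
\begin{itemize}
\item The part of the first sum where $R(x)\leq e^N$ is at most $2(e^NI\langle g^2\rangle)^{1/2}$, by \eqref{eq:key}.
\item The remaining part is at most $C(\langle U^2\rangle\,b)^{1/2}$, where $b=\langle g^21_{\{R>e^N\}}\rangle$.
\item The second sum is at most $C\rho^{-1}(\eta\langle U^2\rangle)^{1/2}$, by \eqref{eq:edge} and \eqref{eq:errors}.
\end{itemize}
Since $\langle U^2\rangle\leq\rho I<\infty$, we obtain
\begin{equation}\label{eq:I}
I\leq C\big(e^N\langle g^2\rangle+\rho b+\eta/\rho\big).
\end{equation}

\vspace{4pt}
\noindent\emph{Step 3: the exceptional layers.} The event $\{R(x)>e^N\}$ is the same for all $x$ with $v\cdot x=j$, and has probability at most $2k^v_{j+2}/N$. The variable $g(x)$ is an average of sums of four edge increments, all in slabs $j+1$ and $j+2$. Use Jensen's inequality, and apply \eqref{eq:weighted} with weights $w(x)$ to each position of the edge relative to $x$. Summing over $j$ and using \eqref{eq:errors} yields
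\begin{equation}\label{eq:b}
b\leq C\kappa/N+C\eta\rho^{1-d}.
\end{equation}

\vspace{4pt}
\noindent\emph{Step 4: line averages.} Averaging \eqref{eq:mart} gives
\[
\Av_2\nabla_1g=\Av_2\Delta+\rho^{-1}(1-T_{\rho e_2})U+(1-\lambda)\Av_2T_{e_2}U.
\]
The variables $\Delta(x+me_2)$, $m\geq0$, are martingale differences. Moreover, $\Delta$ is $\nabla_1g+\lambda\nabla_2U$ minus its conditional mean, so $\langle\Delta^2\rangle\leq C(\langle g^2\rangle+I)$. With \eqref{eq:shift},
\[
\langle(\Av_2\nabla_1g)^2\rangle\leq C\rho^{-1}\langle\Delta^2\rangle+C\rho^{-2}\langle U^2\rangle\leq C\rho^{-1}(\langle g^2\rangle+I).
\]
Inserting \eqref{eq:I} and \eqref{eq:b} completes the proof.
\end{proof}

\subsection{Summing over scales}

Let $\varepsilon>0$. Choose the threshold $N$ in Lemma~\ref{lem:axis} large, and then choose the threshold in Lemma~\ref{lem:diag} much larger. For $1\leq|J|\leq q$ this gives
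\[
a_{i,J}\leq C_\varepsilon\big\{\rho^{-1}(a_{i,J'}+a_{k,J'})+\eta\rho^{-|J|}\big\}+\varepsilon\kappa.
\]
The freedom in these thresholds is the reason that $A_0$ need not be small. Starting from $a_{i,\emptyset}\leq C\eta$, and using a smaller $\varepsilon$ at the first stage when $q=2$, we obtain for every $\varepsilon>0$ that
\[
a_{i,J}\leq C_\varepsilon\eta\rho^{-q}+\varepsilon\kappa,\qquad|J|=q.
\]
Let $K_\rho=\Av_{\{1,\dots,d\}}K$. By \eqref{eq:slope}, \eqref{eq:shift} and Young's inequality, after renaming $\varepsilon$,
\begin{equation}\label{eq:scale}
s_\rho(z):=\rho\sum_i\big\langle|(T_{4e_i}-1)K_\rho|\big\rangle\leq\varepsilon\rho\kappa+C_\varepsilon(\rho^{1-q}+B\rho^{-q}).
\end{equation}

Consider the cube $Q=z+(4\Z\cap[\rho,6\rho))^d$, on which $w\geq\rho^{-d}/C_d$. Joining two points of $Q$ one coordinate at a time shows that the average of $|K_\rho(x)-K_\rho(x')|$ over $x,x'\in Q$ is at most $C_ds_\rho(z)$. Hence any two weighted averages of $K_\rho$ over $Q$, with weights of order at most $\rho^{-d}$, differ by at most $C_ds_\rho(z)$.

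Let $m_\rho(z)$ be the average of $K_\rho$ over $z+(4\Z\cap[\rho,2\rho))^d$. Since $K_{2\rho}(x)$ is the average of $K_\rho$ over $x+\{0,\rho\}^d$, we get
\[
|m_{2\rho}(z)-m_\rho(z)|\leq C_ds_\rho(z),\qquad|m_r(h)-m_r(0)|\leq C_ds_r(0)
\]
for $h\in4\Z^d\cap[0,r]^d$.

Let $4\leq\rho_0\leq r$ be a power of two. By \eqref{eq:energy}, $K$ changes by at most $C(1+B)^{1/2}$ along any edge in $[0,4r]^d$. Thus $|m_{\rho_0}(z)-K(z)|\leq C\rho_0(1+B)^{1/2}$, and rounding a point of $[0,r]^d$ down to $4\Z^d$ changes $K$ by at most $C(1+B)^{1/2}$. We now go from $K(0)=0$ up to $m_r(0)$, across to $m_r(h)$, and down to $K(h)$. By \eqref{eq:scale} and \eqref{eq:overlap}, for all $h\in[0,r]^d$,
\[
K(h)\leq C\rho_0(1+B)^{1/2}+(C_d\varepsilon+C_\varepsilon/\rho_0)B+C_\varepsilon\sum_{\rho_0\leq\rho\leq r}\rho^{1-q}.
\]

Put $K^*(r)=\max_{|h|_\infty\leq r}K(h)$. Let $l(r)=\log(2+r)$ if $d=2$, and $l(r)=1$ if $d\geq3$. Choose $\rho_0$ large in terms of $\varepsilon$, and use (S). After renaming $\varepsilon$, we obtain
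\[
K^*(r)\leq C_\varepsilon l(r)+\varepsilon B
\]
for dyadic $r\geq\rho_0$. Lemma~\ref{lem:layers}(iii) gives $B\leq C_d\sum_{n\geq1}e^{-n/4}K^*(nr)$. Since $K^*$ is nondecreasing and $K^*(r)\leq dA_0r$, it follows that for every integer $r\geq1$,
\[
K^*(r)\leq C_\varepsilon l(r)+C_d\varepsilon\sum_{n\geq1}e^{-n/4}K^*(2nr).
\]

For $\delta>0$, the number $M_\delta=\sup_{r\geq1}K^*(r)/\{l(r)+\delta r\}$ is finite. Since $l(2nr)\leq2n\,l(r)$, the last display implies $M_\delta\leq C_\varepsilon+C_d\varepsilon M_\delta$. Choose $\varepsilon$ with $C_d\varepsilon\leq1/2$ and let $\delta\to0$. This gives $K^*(r)\leq2C_\varepsilon l(r)$ and proves Theorem~\ref{thm:entropy}.\qed

\section{The energy estimate for edge potentials}\label{app:energy}

We prove Proposition~\ref{prop:energy} in case (a), writing $y$ for the configuration. The argument adapts the chessboard estimate (Fr\"ohlich et al., 1978; see Mi{\l}o\'s and Peled, 2015, for gradient models) to an infinite measure. Constants depend only on $(d,V,\vartheta)$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Since $f$ is continuous, $\mu_b:=\mu(|y_0|\leq b)$ is finite for every $b$. We consider only $b$ with $\mu_b>0$.

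\subsection{Transfer operators}

Fix $v\in\cN$, and let $F\geq0$ be a bounded function of slab $j$. Let $N(F)$ be the norm of the operator $\mathsf Tu=\mu(Fu\mid\cF_{j-1})$ from $L^2(\cF_j,\mu)$ to $L^2(\cF_{j-1},\mu)$. By (S) and (M),
\[
\mu\{u\,(\mathsf T\mathsf T^*)^nu\}=\mu(u\,F^{(2n)}u^{(2n)}).
\]
Here $F^{(2n)}$ is the product of the $2n$ copies of $F$ obtained by successive reflections in layers $j,j+1,\dots$, and $u^{(2n)}$ is the translate of $u$ by $2nv/|v|^2$. By the spectral theorem,
\begin{equation}\label{eq:growth}
N(F)=\sup_u\lim_{n\to\infty}\mu(u\,F^{(2n)}u^{(2n)})^{1/(2n)},
\end{equation}
where $u$ ranges over any dense subset of $L^2(\cF_{j-1},\mu)$. Given a nonempty finite set of sites in layer $j-1$, called anchors, we use the bounded $u$ that vanish unless $|y|\leq b$ at all anchors, for some $b$.

\subsection{A chessboard estimate}

A pattern is a measurable set $G\subset\R^{\{0,1\}^d}$. Reduction modulo two identifies each unit cube of the lattice with $\{0,1\}^d$, so we may say that $G$ occurs on a cube. This notion is preserved by axis reflections.

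For a box $Q$ made of $|Q|$ unit cubes, let $G_Q$ be the event that $G$ occurs on all of them. Let $I_Q$ be the event that $|y|\leq b$ at all corners of $Q$. Define
\begin{equation}\label{eq:zeta}
\zeta(G)=\sup_{b,Q}\{\mu(I_Q\cap G_Q)/\mu_b\}^{1/|Q|}\leq1.
\end{equation}

Assign a pattern $G^c$ to each cube $c$ of a box $Q$. We claim that, for $1\leq k\leq d$,
\begin{equation}\label{eq:chess}
\mu(I_Q\cap\{G^c\text{ occurs on }c\text{ for all }c\})\leq\mu_b\prod_c\zeta(G^c)
\end{equation}
whenever $G^c$ does not depend on the first $k$ coordinates of $c$. For $k=d$ this is the definition.

Suppose the claim holds for $k$. Take an assignment that does not depend on the first $k-1$ coordinates, and cut $Q$ into slabs perpendicular to $e_k$. Let $F$ be the indicator of the patterns in one slab. Apply \eqref{eq:growth} with the corners of a face as anchors. The reflected assignment does not depend on the first $k$ coordinates, so
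\begin{equation}\label{eq:norm}
N(F)\leq\prod_{c\text{ in the slab}}\zeta(G^c).
\end{equation}
By (M), the left-hand side of \eqref{eq:chess} is a matrix element of the product of the slab operators, between two indicators of norm at most $\mu_b^{1/2}$. This gives the claim for $k-1$. At the last step, $k=1$, we obtain \eqref{eq:norm} for arbitrary assignments in slabs perpendicular to $e_1$.

\subsection{Large increments}

Let $\xi=(\xi_e)$ be an integer vector indexed by the edges of $\{0,1\}^d$. Let $G^\xi$ be the pattern $\{\xi_e\leq\nabla_ey<\xi_e+1\text{ for all }e\}$.

\begin{lemma}\label{lem:zeta}
There are $c,C>0$ such that $\zeta(G^\xi)\leq Ce^{-c|\xi|^2}$ for all $\xi$.
\end{lemma}

\begin{proof}
Let $Q'$ be the union of $Q$ and its reflection in one face. Conditioning on the mirror through that face, (S), (M) and the Cauchy--Schwarz inequality give
\[
\mu(I_Q\cap G_Q)^2\leq\mu_b\,\mu(I_{Q'}\cap G_{Q'}).
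\]
The expression in \eqref{eq:zeta} therefore does not decrease under doubling, and we may let all sides of $Q$ tend to infinity.

Condition on all sites outside the interior of $Q$. The event $I_Q$ is then determined. The conditional probability of $G^\xi_Q$ is zero unless the boundary values extend to some $y^*\in G^\xi_Q$. Such a configuration satisfies $|y^*_{x+2e_i}-y^*_x|<1$. Let $\bar y_x$ be the value of $y^*$ at the point obtained by rounding each coordinate of $x$ down to the parity of the lower corner of $Q$. Then $|\nabla_e\bar y|\leq1$ and $|y^*-\bar y|\leq d(1+|\xi|)$. Let $t_x$ be the graph distance from $x$ to the boundary of $Q$.

By (G), the conditional probability is a ratio of two integrals. In the numerator, the domain has volume at most one, and every $y$ in it satisfies $|y_x-y^*_x|\leq t_x$. The sum of the potentials is at least $\{c|\xi|^2-C-o(1)\}|Q|$. With $\Sigma=\sum_x(|\vartheta|t_x-\vartheta\bar y_x)$, summed over the interior, the numerator is at most
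\[
\exp\big[\Sigma+\{C(1+|\xi|)-c|\xi|^2+o(1)\}|Q|\big].
\]
In the denominator, restrict each interior value to $\bar y_x-\operatorname{sign}(\vartheta)t_x+[0,1]$. Interior increments are then at most $3$, and increments to the boundary are at most $C(1+|\xi|)$. Since $V$ is locally bounded, the denominator is at least $\exp[\Sigma-\{C+o(1)\}|Q|]$. For fixed $\xi$, both $o(1)$ terms are uniform in the boundary values. The lemma follows.
\end{proof}

Let $u,u'\geq0$ be functions of two distinct layers perpendicular to $e_1$, and let $\cE$ be a finite set of edges in the closed region between them. For each edge choose a unit cube in that region which contains it. Decompose according to the patterns $G^\xi$ on the chosen cubes, and use \eqref{eq:norm} and Lemma~\ref{lem:zeta}. For a sufficiently small $\delta>0$, the sums over $\xi$ converge, and we obtain
\begin{equation}\label{eq:exp}
\mu\big(u\,e^{2\delta Z(\cE)}u'\big)\leq C^{|\cE|}\|u\|_\mu\|u'\|_\mu,\qquad Z(\cE):=\sum_{e\in\cE}(\nabla_ey)^2.
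\end{equation}

\subsection{Proof of Proposition~\ref{prop:energy}}

By (S) we may assume that $x_1\geq1$. Let $\cE$ be a shortest path from $0$ to $x$, and take $u=e^{\phi_0/2}$ and $u'=e^{\phi_x/2}$ in \eqref{eq:exp}. Then
\[
\E\exp\{2\delta Z(\cE)-(\phi_0-\phi_x)/2\}\leq C^{|x|_1}.
\]
Since $|\phi_0-\phi_x|/2\leq\delta Z(\cE)+|x|_1/(4\delta)$, we get $\E e^{\delta Z(\cE)}\leq C^{|x|_1}$. Jensen's inequality gives $\E|\phi_0-\phi_x|\leq C|x|_1$.

Now let $\cE$ lie in slab $j$ for some $v\in\cN$, and let $F=\min(e^{\delta Z(\cE)},M)$. We claim that $N(F)\leq C^{|\cE|}$, uniformly in $M$. For an axis direction this is \eqref{eq:exp}.

For a diagonal direction, say $v=e_1+e_2$, we have $F^{(2n)}\leq e^{2\delta Z(\cE_n)}$, where $\cE_n$ is the union of the reflected copies of $\cE$. Thus $|\cE_n|\leq2n|\cE|$. The first coordinates in $\cE_n$ lie in $[-a,a+n]$, with $a$ independent of $n$. Choose anchors $p,p'$ in layer $j-1$ with $p_1<-a$ and $p'_1>a$. For $u$ in the corresponding dense set, $|uu^{(2n)}|$ is at most a constant times the indicator of $\{|y_p|\leq b,\ |y_{p'+nv}|\leq b\}$. The claim follows from \eqref{eq:exp} and \eqref{eq:growth}.

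Apply the claim to the unit vectors $\Psi_{j-1}^{1/2}$ and $\Psi_j^{1/2}$, and let $M\to\infty$. With $R=\Psi_{j-1}/\Psi_j$, this gives
\[
\E\exp\{\delta Z(\cE)-C|\cE|-\tfrac12\log R\}\leq1.
\]
Since $t_+\leq e^t$ and $\E R^{-1}=1$, it follows that
\[
\E\{\delta Z(\cE)-C|\cE|\}_+\leq1+\tfrac12\E(\log R)_+\leq\tfrac32+\tfrac12k^v_j.
\]
As $(\nabla_e\phi)^2\leq4(\nabla_ey)^2$, this proves \eqref{eq:energy}.\qed

\section{Remaining proofs}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $u:\Z^d\to\R$ have finite support, and put $\mathcal D(u)=\sum_e(\nabla_eu)^2$. By (G), we have $\Lambda(H+u)=\int_Hr_u\,{\rm d}\Lambda$ for every measurable $H$, where
\[
r_u(y)=\exp\Big[-\sum_e\{V(\nabla_ey+\nabla_eu)-V(\nabla_ey)\}-\vartheta\sum_xu_x\Big].
\]
The assumption on $V$ gives $r_ur_{-u}\geq e^{-L\mathcal D(u)}$. Take $H=\{y_0>0,\,y_h>0\}$, so that $\Lambda(H+u)\leq e^{-u_0}$ and $\Lambda(H-u)\leq e^{u_h}$. By the Cauchy--Schwarz inequality,
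\[
\chi(h)\leq e^{L\mathcal D(u)/2}\{\Lambda(H+u)\Lambda(H-u)\}^{1/2}\leq\exp\big[\{L\mathcal D(u)-(u_0-u_h)\}/2\big].
\]
Since $\mathcal R(h)=\sup_{u\neq0}(u_0-u_h)^2/\mathcal D(u)$, optimizing over $u$ gives the first claim. The second follows from Theorem~\ref{thm:main} and the asymptotics of $\mathcal R$ in Example~\ref{ex:icar}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mrf}]
For $u>0$, let $\phi_x=2\min(X_x-u,0)-\log c_u$, where $c_u=2e^{-u}-e^{-2u}$. Then $e^{\phi_0}$ has mean one, and the increments of $\phi$ are bounded uniformly in $u$. Let $\chi_0(h)$ denote the right-hand side of \eqref{eq:main}. Theorem~\ref{thm:entropy} and the inequality in \eqref{eq:BH} give, with $C$ independent of $u$,
\[
\chi_0(h)\leq c_u^{-1}\int_{-\infty}^02e^{2s}\Pr(X_0>u+s,\ X_h>u+s)\,{\rm d}s.
\]
The probability is at most $e^{-u-s}$. The first claim thus follows from the reverse Fatou lemma as $u\to\infty$.

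If $X$ is ergodic, averaging over $h$ in growing cubes replaces the probability by $\Pr(X_0>u+s)^2$. The right-hand side then tends to zero as $u\to\infty$, by dominated convergence. This is impossible for $d\geq3$, where $\chi_0$ is a positive constant.
\end{proof}

\end{document}
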